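\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}_{m,q}}
\newcommand{\net}{\mathcal{N}_{m,q}}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Trading width for precision in two-layer networks:\\ a sharp logarithmic law for high-dimensional Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scientific machine learning (SciML) increasingly stores network weights in 16 bits or fewer. Rounding the weights leaves an approximation error, and one may hope that a wider network removes it. We determine how far this is possible with one hidden layer. We consider networks of width $m$ in which the input weights of each neuron take at most $q=2^b$ distinct values, while the activations, biases and output weights are arbitrary. The input is a standard Gaussian vector in $\R^d$, and the target is a full-precision two-layer network whose weight vectors have bounded, well-spread entries. We prove that, up to explicit additive terms, the best error lies between the errors of polynomial approximation at two degrees of order $q^2\log m$. The upper bound requires $d\ge q^2\log^2m$. If in addition $m\ge q^5$ and the target is one ReLU neuron, the optimal error is of order $(q^2\log m)^{-3/4}$. For this target, accuracy $\varepsilon$ costs $\exp(\Omega(\varepsilon^{-4/3}/q^2))$ neurons, whereas $O(\log(1/\varepsilon))$ one-bit neurons suffice with a second hidden layer. We also prove lower bounds for physics-informed neural networks with one hidden layer in high dimension, and for deep operator networks with one hidden branch layer and white-noise input. All lower bounds hold regardless of the training method.
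\end{abstract}

\section{Introduction}\label{sec:intro}

Physics-informed neural networks (PINNs)~\cite{raissi} and deep operator networks (DeepONets)~\cite{deeponet} are expensive to train, and low-precision arithmetic is a direct way to cut the cost~\cite{micikevicius,tu}. Hayford, Goldman-Wetzler, Wang and Lu~\cite{hayford} split the error of a float16 network into an optimization error and an approximation error. They showed that mixed precision largely removes the first. They measured the second by casting a trained float32 network to float16, and found it negligible at the accuracy of their experiments.

Better optimization leaves the approximation error in place, because the forward pass still uses rounded weights. Casting also gives only an upper bound on it. A wider network has more bits at its disposal, and its neurons could be chosen so that their rounding errors cancel. Widening is a standard remedy for low precision~\cite{wrpn}, and empirical scaling laws model lost precision as a reduction of the parameter count~\cite{kumar}. This raises a basic question: how many low-precision neurons are needed to replace a full-precision one?

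Existing approximation theory suggests that few are needed. Optimal rates survive rounding to logarithmically many bits~\cite{bolcskei}, and deeper networks remain efficient approximators with a fixed number of bits per weight~\cite{ding,gunturk,li}. Depth can also be exchanged for precision in residual networks~\cite{soltanalian}. Lower bounds for whole function classes usually come from counting bits~\cite{bolcskei,mao}. Counting says little here: one neuron is described to accuracy $\varepsilon$ by $O(d\log(1/\varepsilon))$ bits, and $m$ neurons of $b$-bit weights hold $mdb$ bits.

Three lines of work on shallow networks are closer to ours. First, ridge functions with directions in a given set are dense exactly when no nonzero homogeneous polynomial vanishes on that set~\cite{linpinkus}. This shows that a fixed format is not universal in a fixed large dimension, but it gives no rate. Second, depth separations~\cite{eldan,daniely} exhibit functions that are hard for all two-layer networks, whereas our targets are themselves two-layer networks. Third, random features cannot fit a single ReLU neuron~\cite{yehudai} and behave like low-degree polynomials~\cite{ghorbani}. Those results need the directions to be drawn independently of the target. In our problem the directions are chosen with full knowledge of it.

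We find that the exchange rate between width and precision is logarithmic. Take Gaussian inputs, and target weights that are bounded and well spread. For $d\ge q^2\log^2m$, a two-layer network of width $m$ with $q$ weight values per neuron then approximates about as well as a polynomial of degree
\[
\Theta(q^2\log m),
\]
in the sense made precise in Corollary~\ref{cor:law}. Width thus acts like $\frac12\log_2\log m$ extra bits. The lower bound puts no restriction on the size of any weight, so it also rules out schemes based on large cancelling coefficients. To our knowledge, neither this lower bound nor the matching upper bound was known.

Sec.~\ref{sec:setting} defines the networks and targets. Sec.~\ref{sec:failure} gives the lower bounds, and Sec.~\ref{sec:methods} shows what width and depth can achieve. Sec.~\ref{sec:results} treats PINNs and DeepONets, and Sec.~\ref{sec:conclusion} discusses limitations. The longer proofs are in the appendices.

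\section{Low-precision networks in scientific machine learning}\label{sec:setting}

Unless stated otherwise, $x$ is a standard Gaussian vector in $\R^d$ and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $|\cdot|$ for the Euclidean norm and $\sigma(t)=\max(t,0)$ for the ReLU. Logarithms are natural. The letters $c,C$ denote positive constants, which are absolute unless a dependence is stated.

\subsection{Networks}

For integers $m\ge1$ and $q\ge2$, let $\net$ be the set of functions
\begin{equation}\label{eq:net}
f(x)=\sum_{k=1}^m\phi_k(w_k\cdot x),
\end{equation}
where each term is square integrable and each $w_k\in\R^d$ has at most $q$ distinct entries. We study the approximation error
\[
\err(F)=\inf_{f\in\net}\|F-f\|.
\]
Every $b$-bit format is covered with $q=2^b$, even if each neuron has its own scale or codebook. The function $\phi_k$ absorbs the bias, the activation, the output weight, and any rounding of the pre-activation or activation. Hence $\net$ contains the forward pass of any two-layer mixed precision network, provided that the input is not rounded and the sums are accumulated exactly.

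\subsection{Targets}

Our targets are full-precision networks of any width,
\begin{equation}\label{eq:target}
F(x)=\sum_{j=1}^Ng_j(\xi_j\cdot x),\qquad |\xi_j|=1,\qquad \sum_{j=1}^N\|g_j\|\le1 .
\end{equation}
A unit vector $\xi$ is \emph{$B$-bounded} if $|\xi_i|\le B/\sqrt d$ for all $i$. For the given $q$, it is \emph{$\kappa$-spread} if there are disjoint index sets $A_1,\dots,A_{2q}$ of a common size $n\ge\kappa d/q$ such that
\begin{equation}\label{eq:spread}
|\xi_i-\xi_{i'}|\ge\frac{\kappa\,|a-a'|}{q\sqrt d}\qquad(i\in A_a,\ i'\in A_{a'}).
\end{equation}
Some such condition is needed, since a vector with $q$ distinct entries is represented exactly. Both conditions hold in the following examples.
\begin{itemize}
\item The \emph{ramp direction}, with $\xi_i$ proportional to $i-\frac12$, is $2$-bounded, and it is $\frac18$-spread for all $d\ge4q$. Indeed, $\sum_i(i-\frac12)^2$ lies in $[d^3/4,d^3]$, and we can take every second block of $\lfloor d/(4q)\rfloor$ consecutive indices.
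\item A normalized vector of independent uniform entries in $[-1,1]$ is $2$-bounded and $\frac1{16}$-spread with probability at least $1-2qe^{-d/(64q)}-e^{-cd}$. To see this, cut $[0,1]$ into $4q$ equal intervals and apply Chernoff's bound to every second one.
\end{itemize}

\subsection{Polynomial approximation}

Let $T_F(R)$ be the distance from $F$ to the polynomials of degree at most $R$. Let $h_r$ be the orthonormal Hermite polynomials and write $g=\sum_r\hat g_rh_r$. For a single neuron $g(\xi\cdot x)$ this distance is
\[
T_g(R)=\Big(\sum_{r>R}\hat g_r^2\Big)^{1/2}.
\]
For the ReLU, two integrations by parts give $\hat\sigma_r^2=h_{r-2}(0)^2/(2\pi r(r-1))$ for $r\ge2$. This vanishes for odd $r$ and is of order $r^{-5/2}$ for even $r$. Therefore
\begin{equation}\label{eq:relu}
c(1+R)^{-3/4}\le T_\sigma(R)\le C(1+R)^{-3/4}.
\end{equation}

\section{Failure of width to replace precision}\label{sec:failure}

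\subsection{Arbitrary formats}

\begin{theorem}\label{thm:lower}
Let $F$ be as in Eq.~\eqref{eq:target} with all $\xi_j$ $\kappa$-spread, and put $\delta=\kappa^3/(7q^2)$. For all $m\ge1$ and $R\ge0$,
\begin{equation}\label{eq:lowerF}
\err(F)\ge T_F(R)-\sqrt m\,e^{-\delta R/2}.
\end{equation}
For a single neuron $F(x)=g(\xi\cdot x)$ with $g\in L^2$ and $\xi$ $\kappa$-spread,
\begin{equation}\label{eq:lowerg}
\err(F)\ge2^{-1/2}\,T_g\big(\delta^{-1}\log(2m)\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The mechanism is as follows. A neuron with few weight values has many equal weights. If two weights are equal, the neuron is exactly independent of the difference of the two inputs, however large its output weight is. The target does depend on these differences. We build one family of differences in which every low-precision neuron misses a fraction of order $q^{-2}$ of the variance of $\xi\cdot x$. The degree-$r$ part of the target has $r$ independent chances to fall in this blind spot. Once $r$ exceeds a multiple of $q^2\log m$, it is likely to do so for all $m$ neurons simultaneously.

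Combining Eqs.~\eqref{eq:relu} and~\eqref{eq:lowerg} gives the following bound.

\begin{corollary}\label{cor:relu}
If $\xi$ is $\kappa$-spread and $F(x)=\sigma(\xi\cdot x)$, then $\err(F)\ge c\,(q^2\log(2m))^{-3/4}$. Error $\varepsilon$ therefore requires $m\ge\frac12\exp(c\,\varepsilon^{-4/3}/q^2)$. The constants depend only on $\kappa$.
\end{corollary}

\subsection{Fixed formats in moderate dimension}

Spread vectors exist only when $d\ge2q$, which is a large dimension for 16-bit weights. For integer and floating-point formats, a dimension proportional to the number of bits is enough. Let $\mathbb F_p=\{M2^e:M,e\in\mathbb Z,\ |M|<2^p\}$. All finite float16 numbers lie in $\mathbb F_{11}$.

\begin{theorem}\label{thm:moderate}
Let $\xi$ be uniformly distributed on the unit sphere. Each of the following statements holds with probability at least $3/4$, simultaneously for all $g\in L^2$, all $m$, and all $f$ of the form~\eqref{eq:net} with the stated weights.
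\begin{enumerate}
\item[(a)] Let $H\ge2$ be an integer and $d\ge C\log H$. If every $w_k$ is a real multiple of a vector in $\{-H,\dots,H\}^d$, then
\[
\|g(\xi\cdot x)-f\|\ge2^{-1/2}\,T_g\big(CH^2(\log H)^4\log(2m)\big).
\]
\item[(b)] Let $p\ge1$ and $d\ge Cp$. If every $w_k$ is a real multiple of a vector in $\mathbb F_p^d$, and $\sum_k\|\phi_k(w_k\cdot x)\|\le A$, then for all $R\ge0$,
\[
\|g(\xi\cdot x)-f\|\ge T_g(R)-A\exp\big(-R/(C4^p)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:moderate}.
\end{proof}

Part (a) again allows arbitrary output weights. Part (b) needs the bound $A$ and follows from a standard correlation argument. For $g=\sigma$ and $A\ge1$, taking $R$ to be a large multiple of $4^p(p+\log A)$ gives an error of at least $c\,(4^p(p+\log A))^{-3/4}$.

\section{Recovering precision with width and depth: Methods}\label{sec:methods}

\subsection{Width}

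The degree $q^2\log m$ can be reached. We round the target weights stochastically~\cite{gupta}, correct the profile of each rounded neuron so that its low-degree components are nearly unbiased, and average as in the Maurey--Barron argument~\cite{barron}. The variance grows exponentially with the degree, which stops the construction at a degree proportional to $\log m$. The same effect causes the logarithmic rates of Gaussian deconvolution~\cite{fan}.

\begin{theorem}\label{thm:upper}
Let $F$ be as in Eq.~\eqref{eq:target} with all $\xi_j$ $B$-bounded. Let $m\ge2$ and $d\ge q^2\log^2m$, and put
\[
R=\Big\lfloor\frac{(q-1)^2\log m}{10B^2}\Big\rfloor,\qquad
S=\sum_{j=1}^N\Big(\sum_{r\le R}(1+r)^2\,\hat g_{j,r}^2\Big)^{1/2}.
\]
There is a two-layer ReLU network $f$ of width at most $m$, with real biases and output weights and with all input weights on one uniform grid of $q$ points, such that
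\[
\|F-f\|\le T_F(R)+CS\Big(m^{-9/20}+\frac{B^2}{q\sqrt d}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Together with Theorem~\ref{thm:lower}, this yields our main result.

\begin{corollary}\label{cor:law}
Let $F$ be as in Eq.~\eqref{eq:target} with all $\xi_j$ $\kappa$-spread and $B$-bounded. Let $m\ge2$, $d\ge q^2\log^2m$ and $\Lambda=q^2\log m$. Then
\[
T_F(C\Lambda)-\frac1m\ \le\ \err(F)\ \le\ T_F(c\Lambda)+C\Lambda\Big(m^{-9/20}+\frac1{q\sqrt d}\Big).
\]
If moreover $F(x)=\sigma(\xi\cdot x)$ and $m\ge q^5$, then
\[
c\,(q^2\log m)^{-3/4}\ \le\ \err(F)\ \le\ C\,(q^2\log m)^{-3/4}.
\]
The constants depend only on $\kappa$ and $B$.
\end{corollary}
\begin{proof}
For the first statement, use Eq.~\eqref{eq:lowerF} at degree $3\delta^{-1}\log m$, and Theorem~\ref{thm:upper} with $S\le R+1\le C\Lambda$. The lower bound for the ReLU is Corollary~\ref{cor:relu}. For the upper bound, $T_\sigma(R)\le C\Lambda^{-3/4}$ and $S\le C\Lambda^{1/4}$. The hypotheses give $\Lambda\le m^{2/5}\log m\le Cm^{9/20}$ and $\Lambda\le q\sqrt d$, so the two remaining terms are also $O(\Lambda^{-3/4})$.
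\end{proof}

Casting the ReLU neuron to the grid guarantees an error of order $q^{-1}$. In the regime of Corollary~\ref{cor:law}, polynomially many neurons improve this to about $q^{-3/2}$. After that, reducing the error by a constant factor requires raising the width to a power.

\subsection{Depth}

A second hidden layer removes the obstruction, by the familiar expansion of a weight vector into binary vectors~\cite{abc}.

\begin{proposition}\label{prop:depth}
Let $\xi$ be $B$-bounded and $L\ge1$. There is a ReLU network with hidden layers of widths $2L$ and $1$, in which the weights of each neuron take at most two values, that approximates $\sigma(\xi\cdot x)$ with error at most $B2^{-L}$.
\end{proposition}
\begin{proof}
Write $\xi=\sum_{l\ge1}v_l$, where the entries of $v_l$ are $\pm2^{-l}B/\sqrt d$. The function
\[
\sigma\Big(\sum_{l\le L}\big[\sigma(v_l\cdot x)-\sigma(-v_l\cdot x)\big]\Big)
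\]
is such a network, and its error is at most $|\sum_{l>L}v_l|\le B2^{-L}$.
\end{proof}

For fixed $q$, Corollary~\ref{cor:relu} and Proposition~\ref{prop:depth} give a doubly exponential gap between the sizes needed with one and with two hidden layers.

\section{Consequences for PINNs and DeepONets: Results}\label{sec:results}

The three theorems in this section are proved in Appendix~\ref{app:sciml}. They bound the error in the solution, so they hold for every choice of loss function, collocation points and optimizer.

\subsection{PINNs}

\subsubsection{Allen--Cahn front}

The equation $\Delta u+2\nu^{-2}(u-u^3)=0$ on $\R^d$ has the solution $u(x)=\tanh(\xi\cdot x/\nu)$ for each unit vector $\xi$. One full-precision neuron represents it exactly.

\begin{theorem}\label{thm:ac}
If $\xi$ is $\kappa$-spread and $\nu>0$, then, with constants depending only on $\kappa$,
\[
\err(u)\ge c\,\big(q^2\log(2m)\big)^{-1/4}\exp\big(-C\nu q\sqrt{\log(2m)}\big).
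\]
\end{theorem}

For fixed $q$ and $\nu$, this excludes every algebraic rate in $m$, however large the dimension is taken.

\subsubsection{Helmholtz equation on a cube}

The obstruction is not specific to Gaussian inputs. The plane wave $u(x)=\cos(\xi\cdot x)$ solves $\Delta u+|\xi|^2u=0$. Here $\xi$ is not normalized, and $\|\cdot\|_\square$ denotes the $L^2$ norm of the uniform probability measure on $[-1,1]^d$.

\begin{theorem}\label{thm:cube}
Let $d=4qn$ for an integer $n\ge1$, and let $0<h\le(2q)^{-3/2}$. Let $\xi$ take each of the values $h,2h,\dots,2qh$ exactly $2n$ times. Let $f=\sum_{k=1}^mf_k$ with square integrable $f_k$. Suppose that for each $k$ there is a vector $w_k$ with at most $q$ distinct entries such that $f_k$ is unchanged by exchanging $x_i$ and $x_j$ whenever $w_{k,i}=w_{k,j}$. Then
\[
\|u-f\|_\square^2\ge\frac12-m\exp\Big(-\frac{|\xi|^2}{512\,q^2}\Big).
\]
\end{theorem}

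The symmetry holds for the networks~\eqref{eq:net}, and it survives rounding of the inputs and of the individual products. For the largest allowed $h$ we have $|\xi|^2\ge d/(6q)$, so even error $1/2$ needs $\exp(\Omega(d/q^3))$ neurons.

\subsection{DeepONets}

In operator learning the input dimension is the number of sensors, so high dimension is the natural regime. Consider a square wave advected by a velocity that is white in time:
\[
\partial_tu+\sqrt3\,t\,\dot W(t)\circ\partial_yu=0,\qquad u(0,y)=\mathbf 1_{[0,1]}(y),
\]
where $W$ is a Brownian motion. The solution operator at time $1$ is
\[
\mathcal G(W)(y)=\mathbf 1_{[0,1]}(y-X),\qquad X=\int_0^1\sqrt3\,t\,dW(t).
\]
The sensors report $x_i=\sqrt d\,\big(W(i/d)-W((i-1)/d)\big)$ for $1\le i\le d$. We take a branch net with one hidden layer, as in the universal approximation theorem for operators~\cite{chen}.

\begin{theorem}\label{thm:deeponet}
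Let $\widehat{\mathcal G}(W)(y)=b_0+\sum_lb_l(x)t_l(y)$, where the $b_l$ are affine combinations of $m$ square integrable hidden neurons in total, each with at most $q$ distinct input weights. For any number of sensors, any number of terms and any trunk functions $t_l$,
\[
\Big(\int_0^1\E\big|\mathcal G(W)(y)-\widehat{\mathcal G}(W)(y)\big|^2dy\Big)^{1/2}\ge c\,\big(q^2\log(2m)\big)^{-1/4}.
\]
\end{theorem}

With real weights and enough sensors, the same architecture has error $O(m^{-1/2})$. It suffices to approximate the step functions $\mathbf 1\{X\le z\}$ by pairs of ReLUs, for $z$ on a uniform grid in $[-1,1]$, and to use a piecewise constant trunk.

\section{Conclusions}\label{sec:conclusion}

For two-layer networks with high-dimensional Gaussian inputs and bounded, spread target weights, we have shown that precision and width act through the single quantity $q^2\log m$. The lower bound rests on exact independence caused by equal weights, and so it survives arbitrary activations and arbitrarily large coefficients. For design, the results indicate that extra bits should be combined before the nonlinearity, through longer weights or another layer. Spending them on more neurons is exponentially wasteful for these targets.

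The results have several limitations. They concern one hidden layer and, by Proposition~\ref{prop:depth}, do not extend to deeper networks. They assume independent inputs, so smooth input functions of a DeepONet are not covered. The upper bound is an existence result and says nothing about gradient descent. Finally, the constants are large. For float16, the dimensions in which our two bounds match are far beyond the experiments of Ref.~\cite{hayford}, and our results do not conflict with those experiments. Finding the exact constant in the degree $q^2\log m$, and the corresponding law for correlated inputs, remain open problems.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two standard identities~\cite[Chapter 11]{odonnell}. Let $y$ be a standard Gaussian vector, let $a,a'$ be unit vectors, and write $h_\alpha(y)=\prod_jh_{\alpha_j}(y_j)$. Then
\begin{align}
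h_r(a\cdot y)&=\sum_{|\alpha|=r}\sqrt{r!/\alpha!}\;a^\alpha h_\alpha(y),\label{eq:add}\\
\E\,h_r(a\cdot y)h_{r'}(a'\cdot y)&=(a\cdot a')^r\,\mathbf 1\{r=r'\}.\label{eq:corr}
\end{align}

Fix a network $f$ of the form~\eqref{eq:net}. Neurons with $w_k=0$ are constants and play no role below. For $r\ge1$, let $V_r$ be the span of the functions $h_r(w_k\cdot x/|w_k|)$, and let $P_r$ be the orthogonal projection onto $V_r$. The degree-$r$ Hermite component of $f$ lies in $V_r$.

The next lemma reads squared Hermite coefficients as probabilities, as in the theory of noise sensitivity~\cite{bks}. It does so in an overcomplete coordinate system.

\begin{lemma}\label{lem:frame}
Let $\xi$ be a unit vector. Suppose that $v_1,\dots,v_J\in\R^d$ satisfy
\[
\sum_jv_jv_j^T\preceq I\qquad\text{and}\qquad\sum_{j:\,v_j\cdot w_k=0}(v_j\cdot\xi)^2\ge\delta\quad\text{for every }k.
\]
Then $\|P_rh_r(\xi\cdot x)\|^2\le me^{-\delta r}$ for all $r\ge1$.
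\end{lemma}
\begin{proof}
After appending scaled eigenvectors of $I-\sum_jv_jv_j^T$, we may assume $\sum_jv_jv_j^T=I$. We can then realize $x=\sum_jy_jv_j$ with independent standard Gaussians $y_j$. Put $a_j=v_j\cdot\xi$, so that $\xi\cdot x=a\cdot y$ and $|a|=1$.

Let $Z_k=\{j:v_j\cdot w_k=0\}$. The variable $w_k\cdot x$ does not involve any $y_j$ with $j\in Z_k$. By Eq.~\eqref{eq:add}, $V_r$ is therefore contained in
\[
U=\operatorname{span}\{h_\alpha(y):|\alpha|=r,\ \alpha\text{ vanishes on }Z_k\text{ for some }k\}.
\]
The squared coefficients of $h_r(a\cdot y)$ in Eq.~\eqref{eq:add} are the multinomial probabilities for $r$ independent draws from the distribution $(a_j^2)_j$. So the squared norm of its projection onto $U$ is the probability that the draws miss some $Z_k$. This is at most $m(1-\delta)^r$. Projecting onto the subspace $V_r$ cannot give more.
\end{proof}

\begin{lemma}\label{lem:ties}
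If $\xi$ is $\kappa$-spread and every $w_k$ has at most $q$ distinct entries, the hypotheses of Lemma~\ref{lem:frame} can be met with $\delta=\kappa^3/(7q^2)$.
\end{lemma}
\begin{proof}
For each $a<a'$, $i\in A_a$ and $i'\in A_{a'}$, take the vector
\[
v_{ii'}=\frac{e_i-e_{i'}}{\sqrt{7n}\,(a'-a)},
\]
where $e_i$ is the $i$th coordinate vector. For $z\in\R^d$, the inequality $(z_i-z_{i'})^2\le2z_i^2+2z_{i'}^2$ gives
\[
\sum(v_{ii'}\cdot z)^2\le2|z|^2\cdot\frac{n}{7n}\cdot2\sum_{l\ge1}\frac1{l^2}=\frac{2\pi^2}{21}|z|^2\le|z|^2 .
\]
Now let $w$ have at most $q$ distinct entries. The sets $A_a$ contain $2qn$ indices. By Cauchy--Schwarz, at least $(2qn)^2/q=4qn^2$ ordered pairs of them satisfy $w_i=w_{i'}$. At most $2qn^2$ ordered pairs lie within a single set. Hence at least $qn^2$ of the vectors $v_{ii'}$ are orthogonal to $w$. By Eq.~\eqref{eq:spread}, each satisfies $(v_{ii'}\cdot\xi)^2\ge\kappa^2/(7nq^2d)$. Their total contribution is at least $n\kappa^2/(7qd)\ge\kappa^3/(7q^2)$.
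\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a single neuron, orthogonality of the Hermite components and the two lemmas give
\begin{equation}\label{eq:single}
\|g(\xi\cdot x)-f\|^2\ge\sum_{r\ge1}\hat g_r^2\big(1-\|P_rh_r(\xi\cdot x)\|^2\big)\ge\frac12\sum_{r>\delta^{-1}\log(2m)}\hat g_r^2 .
\end{equation}
This is Eq.~\eqref{eq:lowerg}.

For general $F$, let $P=\sum_{r>R}P_r$. This projection depends only on the network, so the lemmas can be applied to each $\xi_j$ separately. They give $\|Pg_j(\xi_j\cdot x)\|^2\le me^{-\delta R}\|g_j\|^2$, and hence $\|PF\|\le\sqrt m\,e^{-\delta R/2}$. Let $F_{>R}$ be the sum of the Hermite components of $F$ of degree above $R$. The corresponding part of $f$ lies in the range of $P$. Therefore
\[
\|F-f\|\ge\|(I-P)F_{>R}\|\ge T_F(R)-\|PF\|,
\]
which proves Eq.~\eqref{eq:lowerF}.
\end{proof}

\section{Proof of Theorem~\ref{thm:moderate}}\label{app:moderate}

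Write $\xi=z/|z|$ with $z$ standard Gaussian. By Markov's inequality, $|z|^2\le10d$ with probability at least $9/10$.

\begin{proof}[Proof of (a)]
We replace equal weights by equal subset sums. Put $s=\lceil C_0\log H\rceil$ and $\theta=1/(640sH)$, with $C_0$ so large that $2^{-s}\le\theta$. Assume $d\ge s$, and form at least $d/(2s)$ disjoint blocks of $s$ coordinates.

In a given block, let $\omega=\eta-\eta'$, where $\eta,\eta'$ are independent and uniform on $\{0,1\}^s$. Define
\[
\alpha=\Pr_\omega\big(|\omega\cdot z|<\theta\big),\qquad
\beta=\E_\omega\big[(\omega\cdot z)^{-2}\,\mathbf 1\{|\omega\cdot z|\ge\theta\}\big].
\]
For fixed $\omega\ne0$, the density of $\omega\cdot z$ is at most $1/2$. Thus $\E_z\alpha\le2^{-s}+\theta\le2\theta$ and $\E_z\beta\le1/\theta$. Call the block good if $\alpha\le1/(4sH)$ and $\beta\le80/\theta$. A block is bad with probability at most $1/40$. So at least half of the blocks are good, with probability at least $19/20$.

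For each good block, and each value of $\omega$ with $|\omega\cdot z|\ge\theta$, take the vector
\[
v_\omega=\sqrt{\frac{\theta\Pr(\omega)}{80s}}\;\frac{\omega}{|\omega\cdot z|}.
\]
Since $|\omega|^2\le s$, the sum of $|v_\omega|^2$ over one block is at most $\theta\beta/80\le1$. The blocks are disjoint, so $\sum v_\omega v_\omega^T\preceq I$.

Let $w\in\{-H,\dots,H\}^d$. The sum $\eta\cdot w$ takes at most $sH+1$ values, so $\Pr_\omega(\omega\cdot w=0)\ge1/(2sH)$ by Cauchy--Schwarz. In a good block, the event that $\omega\cdot w=0$ and $|\omega\cdot z|\ge\theta$ therefore has probability at least $1/(4sH)$. Summing over good blocks,
\[
\sum_{v_\omega\cdot w=0}(v_\omega\cdot\xi)^2\ge\frac d{4s}\cdot\frac\theta{80s}\cdot\frac1{4sH}\cdot\frac1{10d}=\frac c{s^4H^2}.
\]
Lemma~\ref{lem:frame} and Eq.~\eqref{eq:single} now apply with this value of $\delta$.
\end{proof}

\begin{proof}[Proof of (b)]
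Put $\theta=2^{-p}/40$. For fixed $\lambda\in[1,2]$, the set $\lambda\mathbb F_p\cap[1/2,3]$ has at most $2^{p+1}$ points. The Gaussian measure of $[1,2]$ exceeds $1/8$, and the density there is below $1/4$. Hence, with probability at least $1/10$, the coordinate $z_i$ lies in $[1,2]$ and is at distance at least $\theta$ from $\lambda\mathbb F_p$. By Chernoff's bound, this happens for at least $d/20$ coordinates, except with probability $e^{-d/80}$.

Take a union bound over a $\theta/8$-net of $[1,2]$. For $d\ge Cp$, its total failure probability is at most $1/10$. Only elements of $\mathbb F_p$ of size at most $3$ are relevant, so moving $\lambda$ off the net changes the distances by less than $\theta/2$. Thus $|z-\lambda w|^2\ge d\theta^2/80$ for all $\lambda\in[1,2]$ and $w\in\mathbb F_p^d$. The set $\mathbb F_p$ contains $0$ and is invariant under sign changes and powers of two, so the bound holds for all real $\lambda$. It follows that $(\xi\cdot w)^2\le(1-c4^{-p})|w|^2$.

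Now project onto the span of $h_r(\xi\cdot x)$, $r>R$. By Eq.~\eqref{eq:corr}, the projection of $\phi_k(w_k\cdot x)$ has norm at most $(1-c4^{-p})^{R/2}\|\phi_k(w_k\cdot x)\|$. The projection of the target has norm $T_g(R)$. The triangle inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
We first treat one neuron $g(\xi\cdot x)$, and write $S_g^2=\sum_{r\le R}(1+r)^2\hat g_r^2$.

\paragraph{Stochastic rounding.}
Take $q$ equally spaced points from $-B/\sqrt d$ to $B/\sqrt d$, with spacing $\Delta=2B/((q-1)\sqrt d)$. Round each $\xi_i$ independently to one of its two neighboring points, so that the result $w$ satisfies $\E w=\xi$. Let $w'$ be an independent copy. Then
\[
\E|w|^2\le1+d\Delta^2/4=1+B^2/(q-1)^2 .
\]
Each of $w\cdot w'-1$, $w\cdot\xi-1$ and $|w|^2-\E|w|^2$ is a sum of $d$ independent centered terms, each confined to an interval of length $2\Delta B/\sqrt d$. Put $v=\Delta B$. By Hoeffding's lemma, each of these three variables $Y$ satisfies $\E e^{\lambda Y}\le e^{\lambda^2v^2/2}$ for all real $\lambda$. In particular, $\E|Y|^l\le(Cv\sqrt l)^l$.

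The assumption on $d$ gives $Rv\le1/5$. So for $r\le R$,
\begin{equation}\label{eq:mom}
\big|\E(1+Y)^r-1\big|\le\sum_{l\ge2}\frac{(Crv\sqrt l)^l}{l!}\le Cr^2v^2 .
\end{equation}
Using $t\le e^{t-1}$, we also have
\begin{equation}\label{eq:var}
\E|w|^{2r}\le\exp\Big(\frac{RB^2}{(q-1)^2}+\frac{R^2v^2}2\Big)\le2m^{1/10}.
\end{equation}

\paragraph{Corrected profiles.}
Define the polynomial $G_w=\sum_{r\le R}\hat g_r|w|^rh_r$ and the ridge function $N_w(x)=G_w(w\cdot x/|w|)$, with $N_0=\hat g_0$. Let $g_{\le R}=\sum_{r\le R}\hat g_rh_r$. By Eqs.~\eqref{eq:corr} and~\eqref{eq:mom},
\begin{equation}\label{eq:bias}
\|\E_wN_w-g_{\le R}(\xi\cdot x)\|^2=\sum_{r\le R}\hat g_r^2\big[\E(w\cdot w')^r-2\E(w\cdot\xi)^r+1\big]\le Cv^2S_g^2 .
\end{equation}

\paragraph{Reduction to ReLUs.}
Taylor's formula for a polynomial $G$ reads
\[
G(t)=G(0)+G'(0)\big(\sigma(t)-\sigma(-t)\big)+\int_0^\infty\big[G''(\beta)\sigma(t-\beta)+G''(-\beta)\sigma(-t-\beta)\big]\,d\beta .
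\]
For $\beta\ge0$ we have $\|\sigma(\cdot-\beta)\|^2\le Ce^{-\beta^2/2}(1+\beta)^{-3}$. By Cauchy--Schwarz,
\[
\int_0^\infty\big(|G''(\beta)|+|G''(-\beta)|\big)\,\|\sigma(\cdot-\beta)\|\,d\beta\le C\|G''\|.
\]
The affine part in Taylor's formula then has norm at most $\|G\|+C\|G''\|$, which bounds both $|G(0)|$ and $|G'(0)|$. Thus $G$ is a mixture of signed ReLUs and constants of unit norm, with total mass at most $C(\|G\|+\|G''\|)$.

Apply this to $G_w$, sample one element of the mixture, and multiply it by the total mass. By homogeneity of $\sigma$, the result $Z$ is either a constant or a ReLU neuron with input weights $\pm w$. These weights lie on our symmetric grid, and $\E[Z\mid w]=N_w$. Since $h_r''=\sqrt{r(r-1)}\,h_{r-2}$, Eq.~\eqref{eq:var} gives
\[
\E\|Z\|^2\le C\sum_{r\le R}(1+r)^2\hat g_r^2\,\E|w|^{2r}\le CS_g^2m^{1/10}.
\]

\paragraph{Averaging.}
Let $Z_j$ be this random neuron for the $j$th term of $F$. Choose $j$ with probability $S_{g_j}/S$ and put $Z^*=(S/S_{g_j})Z_j$. Terms with $S_{g_j}=0$ are omitted, and if $S=0$ we take $f=0$. Then $\E\|Z^*\|^2\le CS^2m^{1/10}$. By Eq.~\eqref{eq:bias}, $\E Z^*$ is within $CvS$ of the projection of $F$ onto the polynomials of degree at most $R$.

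The average $f$ of $m$ independent copies of $Z^*$ satisfies $\E\|f-\E Z^*\|^2\le CS^2m^{-9/10}$. Some realization achieves this bound, and its constant terms form the output bias. Since $v\le4B^2/(q\sqrt d)$, the triangle inequality proves the theorem.
\end{proof}

\section{Proofs of Theorems~\ref{thm:ac}, \ref{thm:cube} and~\ref{thm:deeponet}}\label{app:sciml}

\begin{proof}[Proof of Theorem~\ref{thm:ac}]
Let $g(t)=\tanh(t/\nu)$. We use the classical formulas
\[
g(t)=\nu\int_0^\infty\frac{\sin\omega t}{\sinh(\pi\nu\omega/2)}\,d\omega,\qquad
\E\,e^{\mathrm i\omega x_1}h_r(x_1)=\frac{(\mathrm i\omega)^re^{-\omega^2/2}}{\sqrt{r!}} .
\]
For odd $r$ they give
\[
|\hat g_r|=\int_0^\infty\frac{\omega^re^{-\omega^2/2}}{\sqrt{r!}}\cdot\frac{\nu}{\sinh(\pi\nu\omega/2)}\,d\omega .
\]
On $[\sqrt r,\sqrt r+1]$, the first factor is at least $cr^{-1/4}$ by Stirling's formula. The second is at least $cr^{-1/2}e^{-\pi\nu\sqrt r}$, because $\sinh z\le ze^z$. Summing $\hat g_r^2$ over odd $r\in(R,4R]$ yields $T_g(R)\ge cR^{-1/4}e^{-2\pi\nu\sqrt R}$ for $R\ge1$. Now apply Eq.~\eqref{eq:lowerg}.
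\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Fix a perfect matching of the coordinates, and let $\tau_e$ exchange the two coordinates of the pair $e$. The $\tau_e$ are commuting unitary involutions on $L^2$. For a set $K$ of pairs, put
\[
\Pi_K=\prod_{e\in K}\frac{I-\tau_e}2\prod_{e\notin K}\frac{I+\tau_e}2 .
\]
These are mutually orthogonal projections that sum to $I$. The function $\psi=e^{\mathrm i\xi\cdot x}$ factors over the pairs, so
\[
\|\Pi_K\psi\|_\square^2=\prod_{e\in K}\pi_e\prod_{e\notin K}(1-\pi_e),\qquad
\pi_{\{i,j\}}=\frac{1-\sinc^2(\xi_i-\xi_j)}2\ge\frac{(\xi_i-\xi_j)^2}8 .
\]
Here $\sinc z=(\sin z)/z$, and we used $0<\xi_i\le1/2$.

Let $Z_k$ be the set of pairs on which $w_k$ has equal entries. Then $\Pi_Kf_k=0$ whenever $K$ meets $Z_k$. Let $\Pi$ be the sum of the $\Pi_K$ for which $K$ misses some $Z_k$. Then $\Pi f=f$, and $\|\Pi u\|_\square\le\|\Pi\psi\|_\square$ because $\Pi$ is real. Also $\|u\|_\square^2=\frac12+\frac12\prod_i\sinc(2\xi_i)\ge\frac12$. A union bound gives
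\begin{equation}\label{eq:match}
\|u-f\|_\square^2\ge\|u\|_\square^2-\|\Pi u\|_\square^2\ge\frac12-\sum_{k=1}^m\exp\Big(-\sum_{e\in Z_k}\pi_e\Big).
\end{equation}

We average this inequality over a random matching, built in $n$ rounds. Put $Q=2q$, and let class $a$ consist of the indices with $\xi_i=ah$. In each round, draw $l\in\{1,\dots,Q-1\}$ with probability proportional to $\bar l^{-2}$, where $\bar l=\min(l,Q-l)$. The normalizing sum is less than $4$. Independently draw two distinct unused indices $i_a,j_a$ uniformly from each class $a$. Match $i_a$ with $j_{a+l}$, where subscripts are taken modulo $Q$.

Fix $k$. The round contributes at least
\[
Y=\frac{h^2\bar l^2}8\,\#\{a:w_{k,i_a}=w_{k,j_{a+l}}\}
\]
to $\sum_{e\in Z_k}\pi_e$, and $0\le Y\le h^2Q^3\le1$. Condition on the earlier rounds. Let $\rho_a\in\R^q$ be the distribution of the values of $w_k$ on the unused indices of class $a$. Since $|\sum_a\rho_a|^2\ge Q^2/q$ and $|\rho_a|\le1$,
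\[
\E Y\ge\frac{h^2}{32}\sum_{a\ne a'}\rho_a\cdot\rho_{a'}\ge\frac{h^2}{32}\Big(\frac{Q^2}q-Q\Big)=\frac{h^2Q}{32}.
\]
Hence $\E e^{-Y}\le1-\E Y/2\le e^{-h^2Q/64}$. Iterating over the rounds, each exponential in Eq.~\eqref{eq:match} has mean at most $e^{-nh^2Q/64}$. Finally, $|\xi|^2\le2nh^2Q^3$ gives $nh^2Q/64\ge|\xi|^2/(512q^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deeponet}]
Fix $y\in[0,1]$ and let $g=\mathbf 1_{[y-1,y]}$. The target is $g(X)$, where $X$ is standard Gaussian. As a function of the sensor values, $\widehat{\mathcal G}(W)(y)$ belongs to $\net$.

Split each sensor interval into $M$ equal parts, with normalized increments $x'\in\R^{Md}$. As a function of $x'$ the network still belongs to $\net$, since every weight is divided by $\sqrt M$ and repeated $M$ times. We have $\E[X\mid x']=\rho_M\,\xi\cdot x'$, where $\xi$ is the ramp direction and $\rho_M\to1$. By Eq.~\eqref{eq:corr},
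\[
\E|g(X)-g(\xi\cdot x')|^2=2\sum_r\hat g_r^2(1-\rho_M^r)\longrightarrow0 .
\]
Apply Eq.~\eqref{eq:lowerg} with $\kappa=1/8$ and let $M\to\infty$. The root mean square error at $y$ is then at least $2^{-1/2}T_g(Cq^2\log(2m))$.

It remains to show that $T_g(R)^2\ge cR^{-1/2}$ for $R\ge1$, uniformly in $y$. Let $X_1,X_2$ be jointly standard Gaussian with correlation $e^{-\theta}$, where $0<\theta\le1$, and put
\[
D(\theta)=\sum_r\hat g_r^2(1-e^{-r\theta})=\tfrac12\Pr\big(g(X_1)\ne g(X_2)\big).
\]
The difference $X_1-X_2$ has standard deviation of order $\sqrt\theta$. It is independent of the midpoint $(X_1+X_2)/2$, whose density is bounded above everywhere and bounded below on $[-2,2]$. The event above occurs when exactly one endpoint of $[y-1,y]$ lies between $X_1$ and $X_2$. Hence $c\sqrt\theta\le D(\theta)\le C\sqrt\theta$.

Since $1-e^{-z}\ge z/2$ on $[0,1]$, we get $\sum_{r\le R}r\hat g_r^2\le2R\,D(1/R)\le C\sqrt R$. Since $1-e^{-z}\le\min(z,1)$, it follows that
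\[
c\sqrt\theta\le D(\theta)\le C\theta\sqrt R+T_g(R)^2 .
\]
Taking $\theta$ to be a small multiple of $1/R$ proves the bound on $T_g$. Integrating the squared error over $y$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{raissi} M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{Journal of Computational Physics} 378 (2019), 686--707.
\bibitem{deeponet} L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nature Machine Intelligence} 3 (2021), 218--229.
\bibitem{micikevicius} P. Micikevicius et al. Mixed precision training. ICLR, 2018.
\bibitem{tu} R. Tu et al. Guaranteed approximation bounds for mixed-precision neural operators. arXiv:2307.15034, 2023.
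\bibitem{hayford} J. Hayford, J. Goldman-Wetzler, E. Wang, and L. Lu. Speeding up and reducing memory usage for scientific machine learning via mixed precision. arXiv:2401.16645, 2024.
\bibitem{wrpn} A. Mishra, E. Nurvitadhi, J. J. Cook, and D. Marr. WRPN: Wide reduced-precision networks. ICLR, 2018.
\bibitem{kumar} T. Kumar et al. Scaling laws for precision. arXiv:2411.04330, 2024.
\bibitem{bolcskei} H. B\"olcskei, P. Grohs, G. Kutyniok, and P. Petersen. Optimal approximation with sparsely connected deep neural networks. \emph{SIAM Journal on Mathematics of Data Science} 1 (2019), 8--45.
\bibitem{ding} Y. Ding, J. Liu, J. Xiong, and Y. Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. ICLR, 2019.
\bibitem{gunturk} C. S. G\"unt\"urk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.
\bibitem{li} B. Li, Z. Shen, H. Yang, and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.
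\bibitem{soltanalian} M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.
\bibitem{mao} T. Mao and J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.
\bibitem{linpinkus} V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. \emph{Journal of Approximation Theory} 75 (1993), 295--311. The criterion goes back to B. A. Vostrecov and M. A. Kreines (1961).
\bibitem{eldan} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
\bibitem{daniely} A. Daniely. Depth separation for neural networks. COLT, 2017.
\bibitem{yehudai} G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
\bibitem{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics} 49 (2021), 1029--1054.
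\bibitem{gupta} S. Gupta, A. Agrawal, K. Gopalakrishnan, and P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39 (1993), 930--945.
\bibitem{fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19 (1991), 1257--1272.
\bibitem{abc} X. Lin, C. Zhao, and W. Pan. Towards accurate binary convolutional neural network. NeurIPS, 2017.
\bibitem{chen} T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Transactions on Neural Networks} 6 (1995), 911--917.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
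\bibitem{bks} I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publications Math\'ematiques de l'IH\'ES} 90 (1999), 5--43.
\end{thebibliography}

\end{document}
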